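\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,latexsym}
\usepackage[centertags]{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\Enum}{\mathbb{E}}
\newcommand{\Pnum}{\mathbb{P}}
\newcommand{\Nnum}{\mathbb{N}}
\newcommand{\vep}{\varepsilon}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\title{Entropy and Range-Renewal Speed for I.I.D. Samples:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Chen, Xie and Ying that relates the entropy of a
discrete distribution to the almost sure growth of the number of distinct values in an i.i.d.
sample. The proof uses only Kolmogorov's law of large numbers and Fatou's lemma, and needs
neither the mean nor the concentration of that number.
\end{abstract}

In \cite{CXY-entropy} Chen, Xie and Ying compare the number $R_n$ of distinct values among $n$
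independent samples from a discrete distribution $\pi$ with the entropy
$$
S(\pi):=\sum_x \pi_x \log \frac{1}{\pi_x}.
$$
Their result is Theorem \ref{thm: main} below, and their proof has two stages. They estimate the
series $\Enum R_n=\sum_x [1-(1-\pi_x)^n]$, cutting it into three ranges when $S(\pi)<\infty$ and
summing by parts over the level sets of $\pi$ when $S(\pi)=\infty$. To pass to sample paths they
invoke a separate theorem, that $R_n/\Enum R_n \to 1$ almost surely. This goes back to Karlin
\cite{Karlin}, and is obtained in \cite{CXY} from a variance estimate and the Borel--Cantelli
lemma. The known identity $S(\pi)=\sum_{n \geq 1} (\Enum R_{n+1}-\Enum R_n)/n$ (see
\cite{Zhang, CWJ}) can shorten the first stage, but it leaves the second in place.

The proof below dispenses with both stages. The upper bounds hold because the range counts a
repeated value only once. For the lower bound we turn from the number of values collected in a
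given time to the time needed to collect a given number of values. We then need an upper bound
on a nonnegative random variable along a subsequence, and a first moment is enough for that.

\begin{thm}[Chen--Xie--Ying]\label{thm: main}
Let $\xi_1, \xi_2, \ldots$ be i.i.d. with an arbitrary discrete distribution $\pi$, and let
$R_n:=\#\{\xi_1, \ldots, \xi_n\}$. With probability one,
\begin{equation}\label{eq: general}
\lim_{n \to \infty} \frac{R_n}{n}=0.
\end{equation}
When $S(\pi)<\infty$, with probability one,
\begin{equation}\label{eq: finite}
\lim_{n \to \infty} \frac{\log n}{n} \cdot R_n=0.
\end{equation}
When $S(\pi)=\infty$, with probability one,
\begin{equation}\label{eq: infinite}
\varlimsup_{n \to \infty} \frac{(\log n)^{1+\vep}}{n} \cdot R_n=\infty
\quad \hbox{for every } \vep>0.
\end{equation}
\end{thm}

\noindent \textit{Proof}. \;
Label the atoms of $\pi$ by positive integers; $x$ always denotes an atom. Put
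$V_n:=\{\xi_1, \ldots, \xi_n\}$ and $V_0:=\emptyset$.

For (\ref{eq: general}), consider any $f \geq 0$ with $\sum_x \pi_x f(x)<\infty$. For each
$N \in \Nnum$,
$$
\frac{1}{n} \sum_{x \in V_n} f(x) \leq \frac{1}{n} \sum_{x \leq N} f(x)
+\frac{1}{n} \sum_{i=1}^n f(\xi_i) 1_{\{\xi_i>N\}}.
$$
Averages of i.i.d. integrable variables converge almost surely to their mean, so the right side
tends almost surely to $\sum_{x>N} \pi_x f(x)$. Letting $N \to \infty$ gives
\begin{equation}\label{eq: once}
\sum_{x \in V_n} f(x)=o(n) \quad \hbox{almost surely}.
\end{equation}
The case $f=1$ is (\ref{eq: general}).

For (\ref{eq: finite}), the hypothesis allows $f(x)=\log (1/\pi_x)$ in (\ref{eq: once}). At most
$\sqrt{n}$ atoms have $\pi_x \geq 1/\sqrt{n}$, and every other atom has $\log n<2f(x)$. Hence,
almost surely,
$$
R_n \log n \leq \sqrt{n} \log n+2 \sum_{x \in V_n} f(x)=o(n).
$$

For (\ref{eq: infinite}), it is enough to treat a fixed $\vep>0$, since the values
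$\vep=1, \frac12, \frac13, \ldots$ imply the rest. For $m \geq 1$ put
$$
\tau_m:=\inf \{n: R_n=2^m\}, \qquad
p_m:=\Bigl( \sum_{x:\, \pi_x \leq 4^{-m}} \pi_x \Bigr)-2^{-m}.
$$
The event $\{\tau_m \geq n\}=\{\# V_{n-1}<2^m\}$ is determined by $\xi_1, \ldots, \xi_{n-1}$. On
this event, the atoms of $V_{n-1}$ with $\pi_x \leq 4^{-m}$ have total mass at most $2^{-m}$. So,
given $\xi_1, \ldots, \xi_{n-1}$, the value $\xi_n$ is new with probability at least $p_m$. As at
most $2^m$ new values occur up to time $\tau_m$,
\begin{equation}\label{eq: wait}
2^m \geq \sum_{n \geq 1} \Pnum(\tau_m \geq n,\ \xi_n \notin V_{n-1})
\geq p_m \sum_{n \geq 1} \Pnum(\tau_m \geq n)=p_m \, \Enum \tau_m
\end{equation}
whenever $p_m>0$. Since $S(\pi)=\infty$,
$$
\sum_{m \geq 1} p_m=\sum_x \pi_x \Bigl\lfloor \log_4 \frac{1}{\pi_x} \Bigr\rfloor-1=\infty.
$$
But $\sum_m m^{-1-\vep}<\infty$, so $m^{1+\vep} p_m \to +\infty$ along some subsequence. Along it,
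Fatou's lemma and (\ref{eq: wait}) give
$$
\Enum \Bigl[ \varliminf_m \frac{\tau_m}{2^m m^{1+\vep}} \Bigr]
\leq \lim_m \frac{1}{m^{1+\vep} p_m}=0.
$$
Thus $2^m m^{1+\vep}/\tau_m$ is almost surely unbounded. At the time $n=\tau_m$ we have
$n \geq R_n=2^m$, and therefore
$$
\frac{(\log n)^{1+\vep}}{n} \cdot R_n \geq (\log 2)^{1+\vep} \cdot \frac{2^m m^{1+\vep}}{\tau_m}.
$$
This proves (\ref{eq: infinite}).
\qed

\begin{rem}
\noindent (1) Statements (\ref{eq: general}) and (\ref{eq: finite}) hold for every stationary
sequence with discrete marginal $\pi$, the second still under the hypothesis $S(\pi)<\infty$.\\

\noindent (2) For i.i.d. samples with $S(\pi)=\infty$, and for each nondecreasing
$g: (0, \infty) \to (0, \infty)$ with $\int_1^\infty dt/g(t)<\infty$, we have
$\varlimsup_{n \to \infty} g(\log n) R_n/n=\infty$ almost surely.
\end{rem}

For part (1), only (\ref{eq: once}) has to be checked again. By Birkhoff's ergodic theorem, the
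averages of $f(\xi_i) 1_{\{\xi_i>N\}}$ converge almost surely to
$\Enum [f(\xi_1) 1_{\{\xi_1>N\}} \mid \mathcal{I}]$, where $\mathcal{I}$ is the invariant
$\sigma$-field. This limit decreases to $0$ almost surely as $N \to \infty$. For part (2), replace
$m^{1+\vep}$ by $g(m \log 2)$ in the proof of (\ref{eq: infinite}), and use
$\sum_m 1/g(m \log 2)<\infty$ and $g(\log \tau_m) \geq g(m \log 2)$.

\medskip
\noindent{\sl \textbf{Acknowledgements} \quad} Theorem \ref{thm: main} is due to
\cite{CXY-entropy}, and the individual devices used above are classical. Discarding finitely many
atoms is the usual way to prove (\ref{eq: general}). Separating heavy atoms from light ones is
done for $\Enum R_n$ in \cite{CXY-entropy}, and a similar count of distinct phrases appears in the
analysis of Lempel--Ziv coding \cite[Section 13.5]{CT}. Inequality (\ref{eq: wait}) is the coupon
collector's waiting-time estimate (see \cite[Section IX.3]{Feller} for equal probabilities). The
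closest result to Remark 1(1) that we know is D\k{e}bowski's \cite[Theorem 12]{Debowski}, which
gives (\ref{eq: finite}) for stationary $\Nnum$-valued sequences under the stronger assumption
$\Enum (\log \xi_1)^3<\infty$.

\end{document}
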